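# From Mean-Field Laws to Finite Swarms: A Sharp Threshold for Global Convergence of Consensus Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The δ-CBO, Consensus Freezing and Consensus Hopping (MPPI) schemes are zero-order particle methods with nonvanishing noise. Their mean-field laws converge, on an infinite time horizon, to a Gaussian centered near the global minimizer. Whether the particle systems follow these laws uniformly in time was left open.

We show that in general they do not. There is a single smooth objective, satisfying the standing assumptions, on which all three schemes escape to infinity almost surely and at nearly linear speed. This happens for every number $N\ge2$ of particles and every temperature, noise level, time step and initialization. We then locate the threshold for this failure. If the objective differs by $O(|x|)$ from a convex function, or from a smooth dissipative, star-convex or Polyak–Łojasiewicz function, then large enough swarms converge globally, and propagation of chaos holds uniformly in time at the Monte Carlo rate. The order $|x|$ is sharp.

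**Keywords:** global optimization, consensus-based optimization, MPPI, evolution strategies, propagation of chaos, transience

**AMS subject classifications:** 65K10, 90C26, 60K35, 60J05, 65C35

## 1. Introduction

For a convex objective, descent leads to the minimizer. For a nonconvex one, a method must accept some uphill moves, and its long-time behavior depends on which ones it accepts. Particle methods are usually analyzed by sending the number of particles to infinity first and time second. In practice the swarm is fixed and the iteration keeps running. In this paper we ask when these two orders give the same answer.

Consensus-based optimization (CBO) [15, 8] attracts particles $\mathfrak X^1,\dots,\mathfrak X^N\in\mathbb R^d$ to the consensus point
$$Q_t=\sum_{j=1}^N w_t^j\,\mathfrak X_t^j,\qquad w_t^j=\frac{e^{-\alpha f(\mathfrak X^j_t)}}{\sum_i e^{-\alpha f(\mathfrak X^i_t)}} .$$
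To prevent premature collapse, Fornasier, Huang, Klemenc and Malaspina [7] study three variants whose noise does not vanish. We write them as one family, indexed by $\beta\in[0,1]$:
$$\begin{aligned}
\mathfrak X^j_{t+\beta}&=\mathfrak X^j_t-\beta(\mathfrak X^j_t-Q_t)+\sigma\sqrt{\beta(2-\beta)}\,\xi^j_t,\quad t\in\beta\mathbb N_0, &&\text{if }\beta>0,\\
\mathrm d\mathfrak X^j_t&=-(\mathfrak X^j_t-Q_t)\,\mathrm dt+\sqrt2\,\sigma\,\mathrm dB^j_t, &&\text{if }\beta=0 .
\end{aligned}\tag{1.1}$$
The $\xi^j_t$ are independent standard Gaussian vectors and the $B^j$ are independent Brownian motions.

In the notation of [7], $\sigma^2=\delta^2/(2\lambda)$. The case $\beta=0$ is δ-CBO in rescaled time, and $\beta=1-e^{-s\lambda\Delta t}$ is Consensus Freezing. The case $\beta=1$ is Consensus Hopping, also known as MPPI [18]. The Euler–Maruyama scheme for δ-CBO is included too, with $\beta=\lambda\Delta t\le1$ and $\sigma^2=\delta^2/(\lambda(2-\beta))$.

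The mean-field copies $X^j_t$ have the same initial data and noise as the particles. In their equation, $Q_t$ is replaced by $X^\alpha(\operatorname{Law}X^j_t)$, where $X^\alpha(\rho)=\int xe^{-\alpha f}\mathrm d\rho\big/\int e^{-\alpha f}\mathrm d\rho$. For objectives of quadratic growth and large $\alpha$, it is proved in [7] that their law converges exponentially fast to a Gaussian centered near the minimizer $x^*$.

### 1.1. Main challenges

Much less is known about the particles. Haug [10] proves mean-field limits for all three schemes, with constants that grow exponentially with the horizon. Fiedler and Borghi [6] give semi-global finite-sample bounds for MPPI. A uniform-in-time mean-field limit for Consensus Freezing and Consensus Hopping is stated as an open problem in [7, Section 5].

For related dynamics, uniform-in-time results use an extra mechanism that confines the swarm. This is collapse under small noise in [9], a cutoff in [1], and a rescaling of the consensus point in [11]. The closest work is that of Bianchi, Dragomir and Priser [2], who obtain long-time error bounds with fixed noise after clipping the consensus point to a ball containing $x^*$. The schemes (1.1) have no such mechanism, so any confinement has to come from the objective.

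### 1.2. Solution

We settle the problem for the unmodified schemes, simultaneously for all $\beta\in[0,1]$.

1. **Under the assumptions of [7], the uniform-in-time limit is false** (Theorem 3.3). For every nondecreasing unbounded function $a$ there is a smooth admissible $f$ with $\big|f(x)-|x|^2\big|\le a(|x|)\,|x|$ such that
$$\frac{\log|\mathfrak X^j_t|}{\log t}\longrightarrow1\quad\text{almost surely},$$
for all $N\ge2$, $\alpha$, $\sigma$, $\beta$ and all initial data.

2. **The limit is valid for an exponentially long time** (Theorem 4.3). For every admissible $f$ and large $\alpha$, one has $\mathbb E|\mathfrak X^1_t-X^1_t|^2\le C/N$ for $t\le e^{cN}$.

3. **It is valid for all time if the nonconvexity grows at most linearly** (Theorem 5.3). For $\alpha\ge\alpha_0$ and $N\ge N_0$,
$$\sup_t\,\mathbb E|\mathfrak X^1_t-X^1_t|^2\le \frac CN .$$
Moreover, the swarm converges from every initial configuration to a unique invariant law, under which $Q_t$ is close to $x^*$. The thresholds do not depend on the initialization or on $\beta$, and $N_0$ does not depend on $\alpha$.

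Statements 1 and 3 together give an exact threshold (Corollary 5.4).

### 1.3. Methodological note

Our results concern the stability of the algorithms rather than their cost. The constants are not optimized and may be very large in high dimension. The escape in statement 1 is asymptotic, and by statement 2 a large swarm at large $\alpha$ first spends a very long time near $x^*$. The noise level is fixed throughout, so step-size and covariance adaptation are not covered.

### 1.4. Technical innovations and relevant advances

Far from the origin the Gibbs weights select the best particle, so a finite swarm responds only to the order of the function values. The cost of climbing a slope then depends on its length and not on its height. Long outward descents alternating with short steep ascents therefore push the swarm outward, although $f$ grows. The effect resembles transport by state-dependent diffusion [3]. The mean-field law does not experience it, because its Gaussian tail always reaches $x^*$.

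From [7] we take the splitting of the particles into a common shift and independent Ornstein–Uhlenbeck processes, and the covariance formula for the derivative of the mean-field map. Our main device is to control the shift pathwise, on events that involve only the noise.

In the positive direction, leaving the minimizer requires a deviation of the whole swarm, whereas returning requires only a few particles to deviate. A similar asymmetry underlies Cerf's critical population size for genetic algorithms on finite spaces [4]. Our bounds on accumulated losses borrow Loynes' argument from queueing theory [13].

## 2. The Gaussian Structure of the Particle Schemes

**Assumption 2.1.**

**(A)** The function $f$ has a unique global minimizer $x^*$ and satisfies
$$|f(x)-f(y)|\le L_f(1+|x|+|y|)\,|x-y|.$$
Moreover, $f(x)-f(x^*)\ge c_f|x|^2$ for large $|x|$, with $c_f>0$.

**(B)** There is a function $g$ with $|f(x)-g(x)|\le B(1+|x|)$ such that $g+\frac\Lambda2|\cdot|^2$ is convex for some $\Lambda\ge0$. Moreover, for some $c_g>0$, all subgradients $p\in\partial g(x)$ satisfy $|p|\ge c_g|x|$ for large $|x|$.

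Here $\partial g(x)=\partial(g+\frac\Lambda2|\cdot|^2)(x)-\Lambda x$. Condition (A) is Assumption A1 of [7] and is always in force. Condition (B) is used only in Section 5.

Under (A), any $g$ with $f-g=O(1+|x|)$ grows quadratically. The remaining requirements in (B) are then automatic if $g$ is convex, because $p\cdot x\ge g(x)-g(0)$. They also hold if $\nabla g$ is Lipschitz and $g$ is dissipative, star-convex or Polyak–Łojasiewicz. On bounded sets, (B) places no restriction on $f$.

**Conventions.** We translate so that $x^*=0$ and $f(0)=0$. Balls are closed, and $B_R=B_R(0)$.

All times lie in $\mathbb T=\beta\mathbb N_0$ if $\beta>0$ and in $\mathbb T=[0,\infty)$ if $\beta=0$. For $\beta>0$, processes are extended as step functions and $u'_t=(u_{t+\beta}-u_t)/\beta$. For $\beta=0$, $u'$ is the almost everywhere derivative. In both cases $u_t-u_s=\int_s^tu'$.

Let $\ell\in[1,2]$ be the smallest element of $\mathbb T$ that is at least $1$. We call the multiples of $\ell$ *nodes*, and the closed intervals between consecutive nodes *slots*. For $y\in(\mathbb R^d)^N$ we write $\|y\|=\max_j|y^j|$, and $|y|$ for the Euclidean norm.

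**The splitting.** Let $Y^j$ solve (1.1) with $Q_t$ replaced by $0$ and with $Y^j_0=\mathfrak X^j_0$. Given the past up to time $s$, these processes evolve independently, and
$$Y^j_{s+t}\sim\mathcal N\big(\omega_tY^j_s,\ \sigma^2(1-\omega_t^2)I\big).$$
Here $\omega_t=(1-\beta)^{t/\beta}$, or $\omega_t=e^{-t}$ if $\beta=0$, so that $\int_t^\infty\omega=\omega_t\le e^{-t}$. Let $\bar Y$ be the two-sided stationary version driven by the same noise. Then $Y_t-\bar Y_t=\omega_t(Y_0-\bar Y_0)$.

Subtracting the equations for $\mathfrak X^j$ and $Y^j$ gives
$$\mathfrak X^j_t=Z_t+Y^j_t,\qquad Z'_t=Q_t-Z_t=\sum_jw^j_tY^j_t,\qquad Z_0=0.\tag{2.1}$$
In particular, $|Z'|\le\|Y\|$ and $|Z|'\le|Q|-|Z|$.

**Lemma 2.2.** *Let $\rho$ and $\eta\propto e^{-\alpha f}\rho$ be probability measures. For every Borel set $E$,*
$$\int f\,\mathrm d\eta\le\sup_Ef+\frac1\alpha\log\frac1{\rho(E)} .$$
*In particular, $\sum_jw^jf(\mathfrak X^j)\le\min_jf(\mathfrak X^j)+\alpha^{-1}\log N$.*

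*Proof.* The relative entropy of $\eta$ with respect to $\rho$ is nonnegative and equals $-\alpha\int f\,\mathrm d\eta-\log\int e^{-\alpha f}\mathrm d\rho$. Restrict the last integral to $E$. ∎

We use two correlation inequalities. Increasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated [14]. Symmetric convex sets are nonnegatively correlated under a centered Gaussian measure [16]. Both extend to closed events for continuous paths by approximation.

**Lemma 2.3.** *The following estimates hold with constants independent of $\beta$ and $N$.*

*(a) On any slot, $\mathbb P(\sup_t|\bar Y^1_t|>x)\le Ce^{-cx^2}$.*

*(b) If $b:\mathbb R^{Nd}\to\mathbb R$ is $L$-Lipschitz and $v,x\ge0$, then*
$$\mathbb P\Big(\int_s^t\big(b(\bar Y_u)-\mathbb Eb(\bar Y_0)\big)\mathrm du> v(t-s)+x\Big)\le\exp\Big(-\frac{v^2(t-s)+2vx}{4\sigma^2L^2}\Big).$$

*(c) There is an absolute constant $p_0\in(0,1)$ such that, for every unit vector $e$, the probability that $e\cdot\bar Y^1\ge\sigma$ throughout $k$ consecutive slots is at least $p_0^k$.*

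*(d) Let the path $\gamma$ move linearly from $y$ to $v$ during $[0,\ell]$ and then stay at $v$. For each $r>0$ there is $K=K(r,\sigma,d)$ such that, for all $k\ge1$,*
$$\mathbb P\big(|Y^1_t-\gamma_t|\le r\text{ for all }t\le(k+1)\ell\ \big|\ Y^1_0=y\big)\ge e^{-Kk(1+|y|^2+|v|^2)} .$$

*Proof.* For $\beta\le1/2$, the values of $\bar Y^1$ on a slot are samples of a stationary Ornstein–Uhlenbeck process on an interval of length at most $4$. For $\beta>1/2$ there are at most three such values. This gives (a), and with [14] it gives (c). With [16] it gives
$$\mathbb P\big(|\bar Y^1|\le r\text{ on }k+1\text{ consecutive slots}\big)\ge e^{-Ck}.$$

By Anderson's inequality, the same bound holds for the process started at $0$. The process $Y^1-\gamma$ is obtained from the latter by a shift of the noise. The squared Cameron–Martin norm of this shift is
$$\frac1{\sigma^2(2-\beta)}\int_0^{(k+1)\ell}|\gamma'+\gamma|^2\le Ck(|y|^2+|v|^2).$$
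A shift of norm $h$ multiplies the probability of a symmetric event by at least $e^{-h^2/2}$. This proves (d).

For (b) with $\beta>0$, the covariance matrix of $(\bar Y_u)_{s\le u<t}$ has operator norm at most $\sigma^2\sum_{k\in\mathbb Z}(1-\beta)^{|k|}\le2\sigma^2/\beta$. The integral is an $L\sqrt{\beta(t-s)}$-Lipschitz function of this vector. Hence Gaussian concentration applies with variance proxy $2\sigma^2L^2(t-s)$. The case $\beta=0$ follows by Riemann sums. ∎

## 3. Escape to Infinity

### 3.1. The objective

Fix the absolute constants
$$\kappa=10^{-4},\qquad\theta=\min\Big\{\frac1{100},\ \frac{\kappa}{48\log(1/p_0)}\Big\}.$$
Let $\varphi:[0,1]\to[0,1]$ be smooth, with $\varphi(u)=u$ near $0$ and near $1$, and $\varphi(u)=1-u$ on $[\theta,1-\theta]$.

Let $a:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. Choose $r_0\ge16$ with $a(r_0)\ge3$, put $W_0=1$, and define
$$r_{n+1}=r_n+W_n,\qquad W_{n+1}=\min\big\{W_n+1,\ \lfloor a(r_{n+1})/3\rfloor,\ \lfloor\log\log r_{n+1}\rfloor\big\}.$$
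The integers $W_n$ are nondecreasing and tend to infinity. Set $\psi(r)=r$ for $r\le r_0$, and
$$\psi(r)=r_n+W_n\,\varphi\Big(\frac{r-r_n}{W_n}\Big)\ \text{ on }[r_n,r_{n+1}],\qquad f(x)=\psi(|x|)^2.\tag{3.1}$$
Thus $\psi$ reverses the order of the radii in the bulk of each shell.

The function $\psi$ is smooth and Lipschitz, and $|\psi(r)-r|\le W_n\le r/2$ on the $n$-th shell. Hence $f$ is smooth, satisfies (A), and obeys
$$f(x)\ge|x|^2/4,\qquad\big|f(x)-|x|^2\big|\le a(|x|)\,|x| .$$
The first inequality implies the remaining Assumption A2 of [7].

The *level* $\operatorname{lev}(z)$ is the largest $n$ with $|z|\ge r_n+W_n/2$, or $0$ if there is none. In the rest of this section, $N\ge2$, $\alpha$, $\sigma$ and $\beta$ are fixed. Constants may depend on them and on $d$, but not on $n$ or $W$.

### 3.2. Crossing one shell

For a unit vector $e$, define
$$H_e(y)=\frac1{\lfloor N/2\rfloor}\sum_{i=1}^{\lfloor N/2\rfloor}\max\{e\cdot y^{2i-1},\,e\cdot y^{2i}\}\le\max_je\cdot y^j .$$
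This function is $\sqrt{3/N}$-Lipschitz, and $\mathbb EH_e(\bar Y_0)=\sigma/\sqrt\pi\ge\sigma/2$. For a time interval $I$, let $\mathcal S(e,I,x)$ be the set of paths with
$$\int_s^tH_e(Y_u)\,\mathrm du\ge\frac\sigma4(t-s)-x\qquad\text{for all }s\le t\text{ in }I.$$

Fix a large integer $W$ and put $T=T_W=\ell\lceil e^{\kappa NW/\sigma}\rceil$. A *window* is an interval $I$ made of three consecutive phases, with $\lceil16W/\sigma\rceil$, $\lceil12\theta W/\sigma\rceil$ and $\lceil16W/\sigma\rceil$ slots respectively. It is *favorable for $e$* if $\mathcal S(e,I,\theta W)$ holds and $\min_je\cdot Y^j\ge\sigma$ throughout the middle phase.

Take a $\sigma/(16W)$-net of the unit sphere with at most $CW^d$ points. Let $\mathcal A_W$ be the set of paths such that:

1. $\|Y_t\|\le\theta W$ on $[0,T]$;
2. $\mathcal S(e,[0,T],W/8)$ holds for every $e$ in the net;
3. for every $e$ in the net, some window in $[0,T]$ is favorable for $e$.

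**Lemma 3.1.** *For large $W$, $\mathbb P(\bar Y\notin\mathcal A_W)\le T_W^{-20}$.*

*Proof.* By Lemma 2.3(a), condition 1 fails with probability at most $CTe^{-cW^2}$. This is smaller than any power of $1/T$.

Let $I$ be a union of consecutive slots and let $x\ge\theta W$. Apply Lemma 2.3(b) to $-H_e$, with $v=\sigma/4$ and slack $x/2$, for every pair of nodes in $I$. If $\|\bar Y\|\le\theta W/8$ on $I$, then rounding $s$ down and $t$ up to nodes changes the integral by at most $x/2$. Therefore
$$\mathbb P\big(\bar Y\notin\mathcal S(e,I,x)\big)\le(|I|+1)^2e^{-Nx/(48\sigma)}+C|I|e^{-cW^2}.\tag{3.2}$$
For $I=[0,T]$ and $x=W/8$, the right side is at most $CT^{-24}$.

For a window and $x=\theta W$, the right side of (3.2) tends to zero. Both requirements for a favorable window are increasing in the paths $e\cdot\bar Y^j$. By [14], Lemma 2.3(c) and the choice of $\theta$, a given window is favorable with probability at least
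$$\tfrac12\,p_0^{N\lceil12\theta W/\sigma\rceil}\ge cT^{-1/4}.$$

Place $\lfloor T^{1/3}\rfloor$ windows in $[0,T]$, each preceded by a gap of length at least $\sqrt T$. Suppose that $\|\bar Y\|\le W$ at the start of a gap. Then the conditional law of $\bar Y$ at its end is within $CWe^{-\sqrt T}$ of the stationary law in total variation. The next window is thus favorable with conditional probability at least $\frac c2T^{-1/4}$.

It follows that the probability that condition 1 holds and no window is favorable for $e$ is at most $e^{-c'T^{1/12}}$. A union bound over the net, which has at most $T$ points for large $W$, completes the proof. ∎

The next lemma is deterministic.

**Lemma 3.2.** *The following holds for all large $n$. Let $s$ be a node with $\operatorname{lev}(Z_s)=n$ and $Y_{s+\cdot}\in\mathcal A_{W_n}$. Then $\operatorname{lev}(Z_{s+T_{W_n}})\ge n+1$.*

*Proof.* Shift time so that $s=0$, and write $W=W_n$, $T=T_W$. Put $e_0=Z_0/|Z_0|$ and $u_t=e_0\cdot Z_t$, and let $e$ be the net point nearest to $e_0$.

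**Step 1: the radial drift.** During $[0,T]$, the point $Z_t$ and all particles stay within $(T+1)W$ of $Z_0$. Since $W\le\log\log r_n$, this distance is at most a power of $\log r_n$. Hence all these points $x$ satisfy
$$0\le|x|-e_0\cdot x\le(T+1)^2W^2/r_n=o(1)\qquad(n\to\infty).\tag{3.3}$$

For $i\in\{n,n+1\}$, let $J_i=[r_i+3\theta W,\ r_{i+1}-3\theta W]$. Suppose that $u_t\in J_i$. Then all particles lie in the part of the $i$-th shell where $\psi'=-1$, and there the radial derivative of $f$ is at most $-2r_n$. Lemma 2.2 gives
$$\sum_jw^j_t\,|\mathfrak X^j_t|\ge\max_j|\mathfrak X^j_t|-\frac{\log N}{2\alpha r_n}.$$
Combining this with (2.1), (3.3) and $|e-e_0|\,\|Y_t\|\le\sigma/16$, we obtain
$$u'_t\ge H_e(Y_t)-\sigma/8\qquad\text{whenever }u_t\in J_n\cup J_{n+1}.\tag{3.4}$$
At every position we also have $u_t'\ge\min_je\cdot Y^j_t-\sigma/8$.

**Step 2: sliding through a shell.** Write $J_i=[j_-,j_+]$. Suppose that $\mathcal S(e,[s_0,s_1],x)$ holds with $x\le W/8$, and that $u_{s_0}\ge j_-+x+\theta W$. We claim that
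$$u_t\ge\min\Big\{u_{s_0}+\frac\sigma8(t-s_0),\ j_+-\theta W\Big\}-x\qquad\text{on }[s_0,s_1].\tag{3.5}$$

The right side is at least $j_-+\theta W$. By induction in discrete time, or by continuity, it therefore suffices to prove (3.5) at a time $t$ with $u\ge j_-$ on $[s_0,t)$. We may assume that $u_t\le j_+$.

Let $s_2\ge s_0$ be the first time such that $u\le j_+$ on $[s_2,t]$. A step has length at most $\theta W$, so either $s_2=s_0$ or $u_{s_2}\ge j_+-\theta W$. By (3.4), $u_t\ge u_{s_2}+\frac\sigma8(t-s_2)-x$. This proves (3.5).

**Step 3: crossing the barrier.** We have $u_0\ge r_n+W/2$. By (3.5) with $J_n$ and $x=W/8$, it follows that $u\ge r_n+3W/8$ on $[0,T]$. Now consider a window that is favorable for $e$.

- By (3.5) with $J_n$ and $x=\theta W$, its first phase ends with $u\ge r_{n+1}-5\theta W$.
- In the middle phase $u'\ge7\sigma/8$, so this phase ends with $u\ge r_{n+1}+5\theta W$.
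- By (3.5) with $J_{n+1}$ and $x=\theta W$, the last phase ends with $u\ge r_{n+2}-5\theta W$.

Finally, apply (3.5) with $J_{n+1}$ and $x=W/8$ to the rest of $[0,T]$. It gives
$$|Z_T|\ge u_T\ge r_{n+2}-5\theta W-W/8\ge r_{n+1}+W_{n+1}/2 .\qquad∎$$

### 3.3. Transience of the three schemes

**Theorem 3.3.** *Let $d\ge1$ and let $f$ be given by (3.1). For every $N\ge2$, $\alpha>0$, $\sigma>0$, $\beta\in[0,1]$ and every initial configuration, almost surely*
$$\lim_{t\to\infty}\frac{\log|\mathfrak X^j_t|}{\log t}=1,\qquad j=1,\dots,N.$$

*Proof.* **Step 1: accounting for losses.** Define $\Phi(n)=\sum_{i<n}T_{W_i}$ and
$$\Gamma(Y)=\sum_{W\ge W_{n_0}}T_W\Big(2+\int_0^{T_W}\|Y_u\|\,\mathrm du\Big)\mathbf 1\{Y\notin\mathcal A_W\}.$$
By Lemma 3.1 and Cauchy–Schwarz, the term indexed by $W$ in $\Gamma(\bar Y)$ has mean at most $CT_W^{-8}$. Fix $n_0\ge1$ so large that $\mathbb E\Gamma(\bar Y)\le1/4$ and Lemma 3.2 applies to all $n\ge n_0$.

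Suppose that $\operatorname{lev}(Z_s)=n\ge n_0$ at a node $s$, and put $s^+=s+T_{W_n}$. Then
$$\Phi(\operatorname{lev}Z_{s^+})-\Phi(\operatorname{lev}Z_s)\ge(s^+-s)-\Gamma(Y_{s+\cdot}).\tag{3.6}$$
If $Y_{s+\cdot}\in\mathcal A_{W_n}$, this follows from Lemma 3.2. Otherwise the level drops by at most $1+\int_s^{s^+}\|Y\|$, and each lost level costs at most $T_{W_n}$.

By Birkhoff's ergodic theorem, the quantity
$$\Gamma^*(Y)=\sup_{k\ge0}\Big(\sum_{i=0}^{k-1}\Gamma(Y_{i\ell+\cdot})-\frac k2\Big)$$
is almost surely finite for $Y=\bar Y$. Suppose that some node $s_0$ satisfies
$$\Phi(\operatorname{lev}Z_{s_0})\ge\Phi(n_0)+\Gamma^*(Y_{s_0+\cdot}).\tag{3.7}$$
Define $s_{k+1}=s_k^+$. Summing (3.6) shows inductively that the level at $s_k$ is at least $n_0$, and that
$$\Phi(\operatorname{lev}Z_{s_k})\ge\Phi(n_0)+(s_k-s_0)/2 .\tag{3.8}$$

**Step 2: a node satisfying (3.7) exists almost surely.** Let $\tau_R$ be the first node with $|Z|\ge R$ and $\|Y\|\le3\sigma$. The autoregressive chain $(Y_{k\ell})_k$ visits $\{\|y\|\le3\sigma\}$ infinitely often.

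At each such visit, choose a unit vector $e$ with $e\cdot Z\ge0$. Apply Lemma 2.3(d) to every particle, with $v=2\sigma e$, $r=\sigma$ and $k=\lceil R/\sigma\rceil+8$. On the resulting event, $Z$ moves by at most $8\sigma$ in the first slot, and in the next $k$ slots $e\cdot Z'\ge\sigma$ and $\|Y\|\le3\sigma$. The conditional probability of this event is bounded below, so $\tau_R<\infty$ almost surely.

Take $s_0=\tau_R+\ell$. Given the past at $\tau_R$, the law of $Y_{s_0}$ has density at most $C$ with respect to the stationary law. Also $\mathbb E|Z_{s_0}-Z_{\tau_R}|\le C$. Both constants are independent of $R$. If $n_R$ denotes the level of radius $R/2$, then (3.7) fails with probability at most
$$2C/R+C\,\mathbb P\big(\Gamma^*(\bar Y)>\Phi(n_R)-\Phi(n_0)\big).$$
This tends to zero as $R\to\infty$.

**Step 3: the speed.** By Lemma 2.3(a) and Borel–Cantelli, $\|Y_t\|=O(\log t)$ almost surely. Hence $|Z_t|=O(t\log t)$.

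We have $T_{W_n}\le4(\log r_n)^{\kappa N/\sigma}$ and $\Phi(n)\le r_nT_{W_n}$. So (3.8) gives $|Z_{s_k}|\ge s_k/(\log s_k)^C$ for large $k$. The length of $[s_k,s_{k+1}]$, and the displacement of $Z$ within it, are at most powers of $\log s_k$. The claim now follows from (2.1). ∎

**Remark 3.4.** The proof uses only (3.4) and the fact that $Q_t$ is a convex combination of the particles. In discrete time it therefore covers any adaptive schedule $\alpha_t\in[\alpha_*,\infty]$ with $\alpha_*>0$.

It also covers non-elitist Evolution Strategies with fixed step size that recombine the best $\mu\le N/2$ offspring with nonincreasing weights. In Step 1 of Lemma 3.2, their weighted mean radius is at least the mean of the $\lfloor N/2\rfloor$ largest radii, and this again gives (3.4).

## 4. Global Convergence on Exponentially Long Horizons

Now let $f$ be any function satisfying (A), and let the initial particles be i.i.d. with law $\rho_0\in\mathcal P_4(\mathbb R^d)$. Write $\nu_t=\operatorname{Law}Y^1_t$ and $\hat\nu_t=\frac1N\sum_j\delta_{Y^j_t}$. As in (2.1), $X^j_t=z_t+Y^j_t$, where
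$$z'_t=\mathcal T_t(z_t)-z_t,\qquad z_0=0,\qquad\mathcal T_t(z)=X^\alpha\big(\operatorname{Law}(z+Y^1_t)\big).$$
From here on, constants do not depend on $N$, $\beta$ or $t$.

Fix $0<\varepsilon\le\min\{1,\sigma\}/4$. By (A), there are $C_\varepsilon$ and $r\in(0,1]$ such that
$$|x|^2\le\frac{\varepsilon^2}2+C_\varepsilon f(x)\quad\text{for all }x,\qquad C_\varepsilon\sup_{B_{2r}}f\le\frac{\varepsilon^2}4.\tag{4.1}$$
With $K=K(r,\sigma,d)$ from Lemma 2.3(d), set
$$A_0=1+2\sigma\sqrt d,\qquad K_1=K(3+A_0^2)+\log4,\qquad\alpha_0=\max\{1,\ 4C_\varepsilon K_1/\varepsilon^2\}.$$
We assume throughout that $\alpha\ge\alpha_0$. For $R\ge1$, a probability measure $\nu$ is called *$R$-spread* if
$$\nu(B_{2r}(v))\ge e^{-K_1(1+|v|^2)}\qquad\text{for all }|v|\le R.$$

**Lemma 4.1.** *Let $\nu$ be $R$-spread and let $|z|\le R$. Let $\eta$ be the Gibbs reweighting of the translate of $\nu$ by $z$. Then*
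$$\int|x|^2\,\mathrm d\eta\le\varepsilon^2(1+|z|^2).$$
*Consequently, if $|Z_s|\le R$ and $\hat\nu$ is $R$-spread on $[s,t]$, then*
$$|Z_t|\le2\varepsilon+(R-2\varepsilon)e^{-(t-s)/2}.$$
*If also $t-s\ge2\log(2R)$, then $|Z_t|\le1$ and $|Q_t|\le2\varepsilon$. The same statements hold for $z_t$, with $\nu_t$ in place of $\hat\nu_t$.*

*Proof.* The first claim follows from Lemma 2.2 with $E=B_{2r}$ and from (4.1). While $|Z|\le R$, it gives $|Q|\le\varepsilon(1+|Z|)$, and hence $|Z|'\le\varepsilon-|Z|/2$. So $Z$ cannot leave $B_R$, and the remaining claims follow. ∎

**Lemma 4.2.** *There is a node $t_0$, bounded in terms of $\rho_0$ alone, such that $\nu_t$ is $R$-spread for all $t\ge t_0$ and all $R$. On any slot after $t_0$,*
$$\mathbb P(\hat\nu\text{ is not }R\text{-spread at some time})\le CR^d\exp\big(-\tfrac N4e^{-K_1(1+R^2)}\big).\tag{4.2}$$
*Moreover, there are $R_0,t_1,C,c$, independent of $\alpha$, and events $\Omega_S$ with $\mathbb P(\Omega_S^c)\le C(1+S)e^{-cN}$, on which*
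$$|Z_t|\le R_0,\ \ |Q_t|\le C\ \text{ on }[0,S],\qquad|Z_t|\le1\ \text{ on }[t_1,S].$$
*The bounds on $Z_t$ hold for $z_t$ with $S=\infty$.*

*Proof.* Choose $t_0\ge\ell$ so that $\mathbb P(|Y^1_t|\le A_0)\ge1/2$ for all $t\ge t_0-\ell$. Take an $r$-net of $B_R$ with at most $CR^d$ points.

Let $v$ be a net point and let $|\tilde v-v|\le r$. By Lemma 2.3(d) and the choice of $K_1$, each $Y^j$ stays in $B_r(v)\subset B_{2r}(\tilde v)$ throughout the slot with probability at least $2e^{-K_1(1+|\tilde v|^2)}$. This proves the claim about $\nu_t$. The Chernoff bound $\mathbb P(\mathrm{Bin}(N,p)\le Np/2)\le e^{-Np/8}$ and a union bound over the net give (4.2).

For the initial period, note that Lemma 2.2 and (4.1) give the linear growth bound
$$\hat\nu_t(B_R)\ge p\quad\Longrightarrow\quad|Q_t|^2\le C\big(1+|Z_t|^2+R^2+\log(1/p)\big).\tag{4.3}$$
Choose $A_1$ with $\mathbb P(\sup_{t\le t_0}|Y^1_t|\le A_1)\ge1/2$. Except with probability $e^{-N/16}$, at least a quarter of the $Y^j$ stay in $B_{A_1}$ up to time $t_0$. On this event, (4.3) and Grönwall's inequality give $|Z_t|\le R_0$ on $[0,t_0]$, for some $R_0\ge1$. The same argument applies to $z_t$.

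Let $\Omega_S$ be the intersection of this event with the event that $\hat\nu$ is $R_0$-spread on $[t_0,S]$. Then (4.2) and Lemma 4.1 complete the proof. ∎

**Theorem 4.3.** *Let (A) hold, let $\alpha\ge\alpha_0$ and let $\rho_0\in\mathcal P_4(\mathbb R^d)$. There are $C,c>0$ such that, for all $N$, all $\beta\in[0,1]$ and all $t\le e^{cN}$,*
$$\mathbb E|\mathfrak X^1_t-X^1_t|^2\le\frac CN,\qquad\Big(\mathbb E\Big|\frac1N\sum_j\mathfrak X^j_t-x^*\Big|^2\Big)^{1/2}\le2\varepsilon+\frac C{\sqrt N}+Ce^{-t/2}.\tag{4.4}$$

*Proof.* **Step 1: contraction.** The functions $F_0=e^{-\alpha f}$ and $F_1=xe^{-\alpha f}$ are bounded and Lipschitz, and
$$\mathcal T_t(z)=\frac{\nu_t(F_1(z+\cdot))}{\nu_t(F_0(z+\cdot))}.$$
The denominator is bounded below on $B_{R_0}$, uniformly in $t$. Hence $\mathcal T_t$ is $C$-Lipschitz there.

The measure $\nu_t$ is the convolution of $\operatorname{Law}(\omega_tY_0^1)$ with $\mathcal N(0,\sigma^2(1-\omega_t^2)I)$. Therefore $\mathcal T_t\to\mathcal T_\infty$ in $C^1(B_1)$, uniformly in $\beta$, where $\mathcal T_\infty$ corresponds to $\nu_\infty=\mathcal N(0,\sigma^2I)$.

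Differentiating the Gaussian density gives $\nabla\mathcal T_\infty(z)=\sigma^{-2}\operatorname{Cov}(\eta)$, as in [7]. By Lemma 4.1, this matrix has norm at most $2\varepsilon^2/\sigma^2\le1/8$ on $B_1$. So there is $t_2\ge t_1$ such that $\mathcal T_t$ is $\frac12$-Lipschitz on $B_1$ for all $t\ge t_2$.

**Step 2: fluctuations.** Put
$$\mathcal E_t=\sup_{|z|\le R_0}\sum_{i=0,1}\big|(\hat\nu_t-\nu_t)(F_i(z+\cdot))\big|.$$
For a uniformly bounded class of functions that is Lipschitz in a bounded finite-dimensional parameter, the supremum of the empirical error has second moment $O(1/N)$ [17, Theorems 2.7.11 and 2.14.1]. Thus $\mathbb E\mathcal E_t^2\le C/N$.

With $F_i$ evaluated at $Z_t+\cdot$, we have
$$Q_t-\mathcal T_t(Z_t)=\frac{(\hat\nu_t-\nu_t)(F_1)-Q_t\,(\hat\nu_t-\nu_t)(F_0)}{\nu_t(F_0)}.$$
So whenever $|Z_t|\le R_0$ and $|Q_t|\le C$,
$$|Z-z|'\le(L_t-1)\,|Z-z|+C\mathcal E_t.\tag{4.5}$$
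Here $L_t\le C$, and $L_t=1/2$ if $t\ge t_2$ and $|Z_t|\le1$.

**Step 3: conclusion.** On $\Omega_t$, (4.5) gives $|Z_t-z_t|\le C\int_0^te^{-(t-u)/2}\mathcal E_u\,\mathrm du$. The right side has second moment at most $C/N$.

On the complement we use $|Z_t|\le\int_0^t\|Y\|$, which gives $\mathbb E|Z_t|^4\le CNt^4$. By Cauchy–Schwarz,
$$\mathbb E|Z_t-z_t|^2\le C/N+C\sqrt N\,(1+t)^{5/2}e^{-cN/2}.$$
Since $\mathfrak X^1-X^1=Z-z$, the first estimate follows after decreasing $c$.

For the second, write the empirical mean as $(Z_t-z_t)+z_t+\frac1N\sum_jY^j_t$. Lemma 4.1 gives $|z_t|\le2\varepsilon+Ce^{-t/2}$, and the last term has second moment at most $C\omega_t^2+d\sigma^2/N$. ∎

## 5. Global Convergence on the Infinite Horizon

We now assume (B) as well, and write $A=\log N$. Over an infinite horizon the swarm will eventually leave the neighborhood of $x^*$. We show that it comes back much faster than it leaves. The constants and thresholds in the next two lemmas do not depend on $\alpha\ge\alpha_0$.

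### 5.1. Global-in-time bounds

**Lemma 5.1.** *If $N$ exceeds a threshold depending only on $f$ and $\sigma$, then $\sup_t\mathbb E|Z_t|^4\le CN^3$. If $N$ is also large in terms of $\rho_0$ and $\varepsilon$, then*
$$\mathbb P\big(|Z_t|>A^4\ \text{ or }\ \|Y_t\|>A\big)\le N^{-20}\qquad\text{for all }t\ge\ell N.$$

*Proof.* **Step 1: a descent direction.** The function $g$ is semiconvex and of quadratic growth, so it is $C(1+R)$-Lipschitz on $B_R$. For a large constant $K_g$, the function $V=\sqrt{g+K_g}$ is therefore Lipschitz and comparable to $1+|\cdot|$.

Fix $D\ge1$, to be chosen below, and let $|z|$ be large. Minimize $g(z+v)+\frac14c_g|z||v|$ over $|v|\le D$. At an interior minimizer, $g$ would have a subgradient of norm at most $c_g|z|/4$, which contradicts (B). Hence there is $v$ with
$$|v|=D,\qquad g(z+v)\le g(z)-c_gD|z|/4.\tag{5.1}$$

**Step 2: the drift.** Let $\mathcal G$ be the set of $y\in\mathbb R^{Nd}$ such that $\|y\|\le A$ and every ball $B_{1/2}(v)$ with $|v|\le D$ contains some $y^j$. Put $b(y)=\operatorname{dist}(y,\mathcal G)$.

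Suppose that $b(Y_t)\le1/2$ and $|Z_t|\ge A^3$. Then $\|Y_t\|\le A+1$, and some $Y^j_t$ lies within distance $1$ of the point $v$ given by (5.1) for $z=Z_t$. Convexity of $g+\frac\Lambda2|\cdot-Z_t|^2$, followed by Lemma 2.2, gives
$$\begin{aligned}g(Z)'&\le\sum_jw^jg(\mathfrak X^j)-g(Z)+\tfrac\Lambda2\|Y\|^2\\&\le\min_jg(\mathfrak X^j)-g(Z)+6B|Z|+A+\tfrac\Lambda2(A+1)^2\\&\le-\big(c_gD/4-C_1\big)|Z|.\end{aligned}$$
For large $N$, the constant $C_1$ does not depend on $D$. Since $V(Z)'\le g(Z)'/(2V(Z))$, we can fix $D$ so that $V(Z)'\le-1$ in this situation.

In every situation, $V(Z)'\le C\|Y\|\le C(A+b(Y))$. Combining the two bounds,
$$V(Z)'\le-1+C_2A\,b(Y)\qquad\text{whenever }|Z|\ge A^3.$$
Integrate from the last time in $[s,t]$ at which $|Z|\le A^3$, or from $s$ if there is none. As $b$ is $1$-Lipschitz, this yields
$$V(Z_t)\le V(Z_s)+CA^3+C_2Ae^{-s}|Y_0-\bar Y_0|+U_t,\tag{5.2}$$
where
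$$U_t=\sup_{u\le t}\int_u^t\big(C_2A\,b(\bar Y)-1\big).$$

**Step 3: tails.** We have $\mathbb P(\bar Y_0\notin\mathcal G)\le Ce^{-cN}+CNe^{-cA^2}$ and $b(y)\le|y|+A\sqrt N$. Hence $C_2A\,\mathbb Eb(\bar Y_0)\le1/2$ for large $N$.

Because $b\ge0$, rounding $t-u$ up to a multiple of $\ell$ lowers the integral in $U_t$ by at most $2$. Lemma 2.3(b) then gives
$$\mathbb P(U_t>x+2)\le\sum_{k\ge1}e^{-c(k+x)/A^2}\le CA^2e^{-cx/A^2}.$$
Also $\mathbb E|Y_0-\bar Y_0|^4\le CN^2$. Taking $s=0$ in (5.2) proves the moment bound.

For the tail bound, take $s=\ell N$ and use $|Z_s|\le R_0$ on $\Omega_s$. This gives
$$\mathbb P(|Z_t|>A^4)\le CNe^{-cN}+CA^2e^{-cA^2}.$$
The estimate for $\|Y_t\|$ follows from Lemma 2.3(a) and $Y_t=\bar Y_t+\omega_t(Y_0-\bar Y_0)$. All these probabilities decay faster than any power of $N$. ∎

### 5.2. Return to the global minimizer

**Lemma 5.2.** *Let $S=e^{N^{2/3}}$. For large $N$ and every $t\ge2S$, with probability at least $1-3N^{-20}$,*
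$$|Z_u|\le1\quad\text{and}\quad|Q_u|\le2\varepsilon\qquad\text{for all }u\in[t-N,t].$$

*Proof.* Put $R_1=\sqrt{A/(10K_1)}$ and $k=\lceil A\rceil$. Call a node $s$ *ready* if $|Z_s|\le A^4$ and $\|Y_s\|\le A$.

**Step 1: one attempt.** We claim that, given the past at a ready node $s$,
$$|Z_{s+(k+1)\ell}|\le R_1\quad\text{with probability at least }e^{-N^{1/4}}.\tag{5.3}$$

Take an $r$-net of $B_{A^5}$ that contains $0$ and has at most $CA^{5d}\le N$ points. Assign a different particle to each net point $v$. Require its process $Y^j$ to follow the tube of Lemma 2.3(d) to $v$, and to stay in $B_r(v)$ for $k$ slots. By conditional independence, this has probability at least $\exp(-CA^{5d+11})\ge e^{-N^{1/4}}$.

On this event, the particle assigned to $0$ has $|Y^j|\le A+1$ during the first slot. By (4.3) with $p=1/N$ and Grönwall's inequality, $|Z_{s+\ell}|\le CA^4<A^5$.

In the next $k$ slots, some particle lies in $B_{2r}$ whenever $|Z|\le A^5$. Then Lemma 2.2, (4.1) and the choice of $\alpha_0$ give
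$$|Q|^2\le\varepsilon^2+C_\varepsilon A/\alpha_0\le\varepsilon^2\big(1+\tfrac52R_1^2\big)\le R_1^2/4 .$$
Thus $|Z|'\le R_1/2-|Z|$. So $Z$ stays in $B_{A^5}$ and ends in $B_{R_1}$, which proves (5.3).

**Step 2: many attempts.** Place $m=\lceil e^{\sqrt N}\rceil$ consecutive attempts, of $k+1$ slots each, inside $[t-S,\,t-2N]$. Three things can go wrong.

- Fewer than half of the attempts start at ready nodes. By Lemma 5.1 and Markov's inequality, this has probability at most $2N^{-20}$.
- At least half start at ready nodes, but none of these ends in $B_{R_1}$. By (5.3) and successive conditioning, this has probability at most $(1-e^{-N^{1/4}})^{m/2}$.
- The measure $\hat\nu$ fails to be $R_1$-spread at some time in $[t-S,t]$. By (4.2), this has probability at most $CSR_1^d\,e^{-cN^{9/10}}$.

For large $N$, the last two probabilities sum to less than $N^{-20}$. If none of the three events occurs, then $Z$ enters $B_{R_1}$ during $[t-S,\,t-2N]$, and Lemma 4.1 gives the claim. ∎

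### 5.3. The uniform-in-time limit and its sharpness

**Theorem 5.3.** *Let (A) and (B) hold, let $\sigma>0$ and let $0<\varepsilon\le\min\{1,\sigma\}/4$. There are $\alpha_0$ and $N_0$, depending only on $f$, $\sigma$ and $\varepsilon$, such that the following holds for all $\alpha\ge\alpha_0$, $N\ge N_0$ and $\beta\in[0,1]$.*

*(i) For i.i.d. initial data with law $\rho_0\in\mathcal P_4(\mathbb R^d)$, both estimates in (4.4) hold for all $t\in\mathbb T$, with $C$ independent of $N$, $\beta$ and $t$.*

*(ii) The particle system has a unique invariant probability measure $\pi_N$. From every initial configuration, its law converges to $\pi_N$ in total variation, and*
$$\lim_{t\to\infty}\mathbb P\big(|Q_t-x^*|>2\varepsilon\big)\le3N^{-20}.$$

*Proof.* (i) First let $N$ be large in terms of all the data, including $\alpha$ and $\rho_0$. The times $t\le2S$ are covered by Theorem 4.3.

For $t\ge2S$, apply (4.5) with $L_u=1/2$ on the event of Lemma 5.2. It gives
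$$|Z_t-z_t|\le Ce^{-N/2}+C\int_{t-N}^te^{-(t-u)/2}\mathcal E_u\,\mathrm du,$$
and the right side has second moment at most $C/N$. By Lemma 5.1 and Cauchy–Schwarz, the complementary event contributes at most $CN^{3/2}N^{-10}$.

The finitely many remaining values $N\ge N_0$ are covered by the moment bound of Lemma 5.1, after enlarging $C$. This proves the first estimate in (4.4), and the second follows as in Theorem 4.3.

(ii) Start the system from $\rho_0=\delta_0$, and choose $N_0$ so that Lemmas 5.1 and 5.2 apply to this law. The process is Feller, and its laws are tight by Lemma 5.1. The Krylov–Bogoliubov theorem therefore gives an invariant probability measure $\pi_N$.

The transition probabilities over time $\ell$ are all equivalent to Lebesgue measure. For $\beta>0$ this is immediate, and for $\beta=0$ it follows from Girsanov's theorem and non-explosion. Doob's theorem [5, 12] states that a Markov chain with mutually equivalent transition probabilities and an invariant probability measure converges to that measure in total variation from every starting point.

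The distance to $\pi_N$ is nonincreasing in time, so convergence holds along all of $\mathbb T$, and $\pi_N$ is unique. In particular, the limit in (ii) does not depend on the initial configuration. Lemma 5.2 bounds it for $\rho_0=\delta_0$. ∎

**Corollary 5.4.** *Let $a\ge0$ be nondecreasing. Let $\mathcal F_a$ be the class of objectives that satisfy (A) and $|f(x)-g(x)|\le(1+|x|)\,a(|x|)$ for some convex $g$. For any $d\ge1$, $\sigma>0$ and $\beta\in[0,1]$, the following are equivalent.*

1. *The function $a$ is bounded.*
2. *For every $f\in\mathcal F_a$, the particle system has an invariant probability measure for some $\alpha>0$ and some $N\ge2$.*
3. *For every $f\in\mathcal F_a$, all large $\alpha$ and all $\rho_0\in\mathcal P_4(\mathbb R^d)$, one has $\sup_t\mathbb E|\mathfrak X^1_t-X^1_t|^2\to0$ as $N\to\infty$.*

*Proof.* If $a$ is bounded, then (B) holds, and Theorem 5.3 gives statements 2 and 3.

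If $a$ is unbounded, the objective (3.1) belongs to $\mathcal F_a$. By Theorem 3.3 its particles escape from every initial configuration, so no invariant probability measure exists. For $\alpha\ge\alpha_0$, Lemma 4.2 shows that $X^1_t$ has bounded second moments. Hence the supremum in statement 3 is infinite for every $N\ge2$. ∎

**Remark 5.5.** The threshold $N_0$ cannot be dropped. Given $N$ and $\sigma$, the proof of Theorem 3.3 also applies with a large constant width $W_n\equiv W$ and $r_0\ge2W$. The resulting objective is $|x|^2+O(|x|)$ and satisfies (B), yet its $N$-particle system escapes.

## 6. Conclusion and outlook

With nonvanishing noise, convergence of the mean-field law does not imply long-time convergence of any finite swarm. Quadratic growth of the objective confines the law but not the particles. A theory that covers all such objectives therefore needs a change in the algorithm, such as clipping or rescaling. For nonconvex perturbations of at most linear growth, the unmodified schemes converge globally with error bounds that do not depend on the number of iterations, and this growth order is optimal.

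Three questions remain open here. We have not determined the best $N_0$, nor the worst-case time at which the mean-field description breaks down under (A) alone. We also do not know whether step-size or covariance adaptation removes the escape mechanism.
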